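\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Stable Gabor phase retrieval for mixed states]{Stable Gabor Phase Retrieval for Mixed States\\ and a Hierarchy of Cheeger Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of mutually incoherent signals $f_1,f_2,\ldots\in L^2(\R)$, up to unitary mixing, from the sum $Q=\sum_j|V_\varphi f_j|^2$ of their Gabor spectrograms. Equivalently, a quantum state is to be found from its Husimi function, or a Wigner function from its evolution under the heat equation. For a single signal, Grohs and Rathmair controlled stability by the Cheeger constant of the measurements. We show that for three signals this constant alone yields no H\"older estimate of any exponent, and we find a substitute.

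The Toda recursion generates from $Q$ a sequence of weights $w_1=Q,w_2,\ldots$, with Cheeger constants $h_1,h_2,\ldots$. Suppose that a state has rank $r$ and that $h_1,\ldots,h_r>0$. We prove that every other state, of any rank, whose data lie within $\delta$ of $Q$ in $L^1$ lies within Bures distance
\[
C_r\prod_{k=1}^r(1+h_k^{-1})\cdot\delta^{1/2}\log^{5r/2}(8/\delta).
\]
The exponent of $\delta$ cannot be raised, and none of the powers of $h_k^{-1}$ can be lowered. If the $r$ signals are Hermite expansions of degree $N$, a suitable small random perturbation makes the constant polynomial in $N$ with high probability. A version with different weights and every exponent below $1/2$ holds in all dimensions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, and let
\[
V_\varphi f(x,y)=\int_{\R^d}f(t)\varphi(t-x)e^{-2\pi i y\cdot t}\,dt
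\]
be the Gabor transform of $f\in L^2(\R^d)$. Gabor phase retrieval is usually posed for one signal. A detector, however, adds intensities. If the object fluctuates during the exposure, or consists of several incoherent modes, then the recorded quantity is
\begin{equation}\label{eq:Q}
Q_\rho=\sum_j|V_\varphi f_j|^2,\qquad \rho=\sum_jf_jf_j^*,
\end{equation}
where $fg^*$ is the operator $\langle\cdot,g\rangle f$. We normalize $\sum_j\|f_j\|_2^2=1$. Then $\rho$ is a positive operator of trace one, a \emph{state}.

Equation \eqref{eq:Q} is the model of mixed-state ptychography \cite{TM} for a Gaussian probe. In quantum optics $Q_\rho$ is the Husimi function, the outcome density of heterodyne detection. The data do not change when the modes $f_j$ are mixed by a unitary matrix, and such matrices take the place of the global phase factor. The state $\rho$ itself is determined by $Q_\rho$, which is an instance of Calabi's rigidity theorem \cite{Ca}.

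The problem has a third reading. If $W_\rho$ is the Wigner function of $\rho$, then
\begin{equation}\label{eq:heat}
Q_\rho=e^{\Delta/8\pi}W_\rho .
\end{equation}
To recover $\rho$ is thus to solve the heat equation backwards in time. Grohs and Rathmair noted this link and proposed to investigate what their theory says about stabilizing that equation \cite[Section 2.2.1]{GR}.

\subsection{Are Connected Measurements Enough?}
Phase retrieval with a frame in infinite dimensions is never uniformly stable \cite{CCD}, so a stability constant has to depend on the signal. The theorem of Grohs and Rathmair \cite{GR}, which grew out of \cite{ADGY}, bounds it in terms of the Cheeger constant of the measurements. A single signal can be hard to reconstruct only if its spectrogram falls into clusters.

For mixtures this principle fails. Take two weak bumps far from each other, and add an incoherent mode wide enough to cover both. The sum of the spectrograms is well connected, yet it carries almost no information on the coherence between the bumps. Theorem \ref{thm:sharp}(c) makes this precise. There is still a disconnection, but it lies underneath the measurements. One needs a way to expose it, although the individual modes are unknown and are not even well defined.

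\subsection{The Present Paper}
Let $d=1$. We peel the measurements into \emph{layers} by the recursion
\begin{equation}\label{eq:toda}
w_1=Q_\rho,\qquad w_{k+1}=w_k\Big(k\pi+\tfrac14\Delta\log(w_1\cdots w_k)\Big).
\end{equation}
These are nonnegative integrable functions, and a state of rank $r$ has exactly $r$ nonzero layers. Our main result, Theorem \ref{thm:main}, is a H\"older estimate, with a logarithmic loss, whose constant depends only on $r$ and on the Cheeger constants of the layers. In the sense of this estimate:
\begin{quote}
\emph{The reconstruction of a state of finite rank can be unstable only if one of its layers falls into clusters.}
\end{quote}
The noise is measured in plain $L^1$, without derivatives or weights. No lower bound on the nonzero eigenvalues of $\rho$ is needed, and the competing state is arbitrary.

\subsection{Consequences}
\begin{itemize}
\item If the true state has finite rank and connected layers, then the convex constraint of being a state regularizes the backward heat equation \eqref{eq:heat}. The rank need not be known (Corollary \ref{cor:heat}).
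\item The theorem may be applied with $\rho$ a computed low-rank fit and $\sigma$ the unknown true state. The layers of the fit are then explicit, and one obtains an error bound that assumes nothing about the truth beyond a bound on the residual.
\item Connected layers are common. They occur on a dense set of states of rank $r$, with polynomial bounds after a small random perturbation (Theorem \ref{thm:random}).
\end{itemize}

\section{Summary of the Results}

\subsection{Main Results}
For states $\rho=\sum f_jf_j^*$ and $\sigma=\sum g_jg_j^*$ we measure the error modulo unitary mixing:
\[
d_B(\rho,\sigma)^2=\inf_U\sum_j\Big\|g_j-\sum_iU_{ji}f_i\Big\|_2^2 .
\]
Here $U$ runs over the unitaries of $\K=\ell^2(\mathbb N)$, and finite families are padded with zeros. By Uhlmann's theorem \cite{Uh} this is the Bures distance, so it depends only on $\rho$ and $\sigma$. For single signals it equals $\inf_\alpha\|f-e^{i\alpha}g\|_2$. It controls the trace norm: $\|\rho-\sigma\|_\tr\le2d_B(\rho,\sigma)$.

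\begin{definition}
A \emph{weight} is a bounded, continuous, integrable function $w\ge0$ on $\R^{2d}$ with $w\not\equiv0$. Its \emph{Cheeger constant} is
\[
h(w)=\inf_\Omega\frac{\int_{\partial\Omega}w}{\min\{\int_\Omega w,\int_{\R^{2d}\setminus\Omega}w\}},
\]
where $\Omega$ runs over the open sets with smooth boundary for which the denominator is positive. For $d=1$ and $k\le\rank\rho$ we put $h_k(\rho)=h(w_k)$, with $w_k$ from \eqref{eq:toda}.
\end{definition}

Section \ref{sec:flag} shows that these $w_k$ extend across the discrete zero sets in \eqref{eq:toda} and are weights. In all estimates below, a vanishing Cheeger constant makes the right-hand side infinite.

\begin{theorem}\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ with the following property. Let $\rho,\sigma$ be states on $L^2(\R)$ with $r\le\rank\rho\le\infty$. Suppose that $\|Q_\rho-Q_\sigma\|_{L^1}\le\delta$, where $0<\delta\le2$. Then
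\[
d_B(\rho,\sigma)^2\le C_r\prod_{k=1}^r\big(1+h_k(\rho)^{-2}\big)\cdot\Big(\delta\log^{5r}\frac8\delta+\|w_{r+1}\|_{L^1}\Big).
\]
If $\rho$ has rank $r$, then $w_{r+1}\equiv0$.
\end{theorem}

\begin{corollary}\label{cor:heat}
Let $\rho$ be a state of rank $r$ on $L^2(\R)$. Let $q$ be noisy data with $\|q-e^{\Delta/8\pi}W_\rho\|_{L^1}\le\nu$, where $0<\nu\le1$. Then every member $\sigma$ of the convex set of states with $\|q-e^{\Delta/8\pi}W_\sigma\|_{L^1}\le\nu$ satisfies
\[
\|W_\rho-W_\sigma\|_{L^2}+\|W_\rho-W_\sigma\|_{L^\infty}\le C_r\prod_{k=1}^r\big(1+h_k(\rho)^{-1}\big)\cdot\nu^{1/2}\log^{5r/2}\frac4\nu .
\]
\end{corollary}

\begin{proof}
The left-hand side is at most $3\|\rho-\sigma\|_\tr$. Apply Theorem \ref{thm:main} with $\delta=2\nu$.
\end{proof}

The next result shows that the main features of Theorem \ref{thm:main} are forced.

\begin{theorem}\label{thm:sharp}
Let $d=1$.
\begin{enumerate}
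\item[(a)] For every state $\rho$ there are $c>0$ and states $\sigma_n\ne\rho$ with $\sigma_n\to\rho$ and $d_B(\rho,\sigma_n)^2\ge c\|Q_\rho-Q_{\sigma_n}\|_{L^1}$.
\item[(b)] For every $r$ and all large $R$ there are states $\rho_R$ of rank $r$ and $\sigma_R$ of rank $r+1$ with
\[
\min_{k\le r}h_k(\rho_R)\ge c_rR^{-1},\qquad\|Q_{\rho_R}-Q_{\sigma_R}\|_{L^1}\le C_rR^{-2r},\qquad d_B(\rho_R,\sigma_R)\ge c_r>0 .
\]
\item[(c)] For every $\gamma>0$ there are states $\rho_a$ of rank three and states $\sigma_a$, $a\ge1$, with $\inf_ah(Q_{\rho_a})>0$ and
\[
d_B(\rho_a,\sigma_a)\big/\|Q_{\rho_a}-Q_{\sigma_a}\|_{L^1}^\gamma\to\infty\qquad(a\to\infty).
\]
\end{enumerate}
\end{theorem}

By (a), the power of $\delta$ cannot be raised at any state. By (b), the product cannot be replaced by $\prod_k(1+h_k^{-\theta_k})$ with $\theta_k\ge0$ and $\sum\theta_k<2r$, whatever power of the logarithm is allowed. By (c), the first layer alone does not suffice.

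We next bound the Cheeger constants in the spirit of smoothed analysis \cite{ST}. Let $H_m$ be the normalized Hermite functions, with $H_0=\varphi$.

\begin{theorem}\label{thm:random}
Let $N\ge2r$, $n=N^2$ and $\varepsilon,\tau\in(0,1)$. Let $f_1,\ldots,f_r$ lie in the span of $H_0,\ldots,H_N$, with $\sum\|f_j\|_2^2\le1$. With independent standard complex Gaussians $\xi_{jm}$, put
\[
\tilde f_j=f_j+\varepsilon\sum_{m=0}^n\gamma_m\xi_{jm}H_m,\qquad\gamma_m=\prod_{0\le i<m}\Big(1-\frac in\Big)^{1/2}.
\]
Let $\tilde\rho$ be the state proportional to $\sum\tilde f_j\tilde f_j^*$. With probability at least $1-\tau$, it has rank $r$ and $h_k(\tilde\rho)\ge(\varepsilon\tau/N)^{C_r}$ for all $k\le r$.
\end{theorem}

In several variables we use local principal components in place of the layers. Let $\omega(\zeta)=\exp(-1/(1-|\zeta|^2))$ for $|\zeta|<1$, and $\omega=0$ elsewhere. For $\rho=\sum_{j\le r}f_jf_j^*$ of rank $r$ and $0<\ell\le1$, let $v_1(z)\ge\dots\ge v_r(z)$ be the eigenvalues of the matrix
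\begin{equation}\label{eq:M}
M(z)=\Big(\ell^{-2d}\int_{\R^{2d}}\omega\Big(\frac{\xi-z}\ell\Big)^2V_\varphi f_i(\xi)\overline{V_\varphi f_j(\xi)}\,d\xi\Big)_{i,j\le r}.
\end{equation}
They are weights that depend only on $\rho$ and $\ell$.

\begin{theorem}\label{thm:multi}
For all $d,r\ge1$ there is a constant $C$ with the following property. Let $\rho$ be a state of rank $r$ on $L^2(\R^d)$, let $0<\ell\le1$ and $0<\delta\le2$, and put $L=\log(8/\delta)$. Then every state $\sigma$ with $\|Q_\rho-Q_\sigma\|_{L^1}\le\delta$ satisfies
\[
d_B(\rho,\sigma)^2\le C\prod_{k=1}^r\big(1+h(v_k)^{-2}\big)\cdot(L^2/\ell)^{2r}e^{C\ell\sqrt L}\,\delta .
\]
\end{theorem}

\subsection{Relation to Earlier Work}

\subsubsection{Single signals}
The Lipschitz estimates of \cite{GR,GRmulti} compare magnitudes in weighted Sobolev norms. Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} showed that positive and vanishing Cheeger constants both occur on dense sets. Bertolini et al.\ \cite{BDPRT} proved Lipschitz stability in $L^2$ at finite Hermite expansions. F\"uhr and Getter \cite{FG} obtained Cheeger bounds in reproducing kernel spaces.

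Closest in form to our result is \cite{GRL2}. It gives a H\"older estimate of exponent $1/2$ for spectrograms on finite unions of squares. Its constant depends on the number of squares and on the energy in each. We borrow from that paper the idea of extending the spectrogram off the diagonal. From it and from \cite{CDDL} we take the strategy of gluing local solutions. All the estimates just listed compare one signal with one other signal.

\subsubsection{Mixed states}
Lipschitz bounds for low-rank matrices in finite dimensions are studied in \cite{BD}. A Cheeger inequality for matrix-valued synchronization on graphs, of a different kind from ours, is proved in \cite{BSS}.

The recursion \eqref{eq:toda} is not new. It is the infinitesimal Pl\"ucker formula for holomorphic curves, and it underlies the proof of Calabi's theorem by moving frames \cite{Gri}. Van Herstraeten and Chabaud \cite{VC} recently derived it for Husimi functions. They used the products $w_1\cdots w_k$ to characterize rank and positivity. We know of no earlier result that connects these functions with stability.

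\subsubsection{What is not claimed}
Theorem \ref{thm:main} is an upper bound. We do not claim that a small $h_k$ always causes an instability, or that the logarithm is necessary. For $r=1$ the theorem admits mixed competitors, but it does not contain the Lipschitz estimates quoted above, which use other norms.

\subsection{Plan of the Proof}
The Bargmann transform turns $\rho$ and $\sigma$ into holomorphic curves $F$ and $G$ in $\K$. On each small disc, $G$ is close to a unitary image of $F$. Gluing gives a field of operators $U(z)$ with $G\approx UF$, and we must show that $U$ can be replaced by a constant.

For a single signal, one Poincar\'e inequality does this. For a mixture, the data control the variation of $U$ strongly in the direction $F(z)$, with another strength in the direction $F'(z)$, and so on. These directions rotate with $z$.

Let $P_k(z)$ be the projection onto the span of $F(z),\ldots,F^{(k-1)}(z)$. The squared speed of rotation of $P_k$ is a constant multiple of $w_{k+1}/w_k$, and the rotation takes place inside the range of $P_{k+1}$. Hence, if we apply the Poincar\'e inequality of $w_k$ to $(U-U_0)P_k$, the error due to the rotation is the same quantity one layer deeper. We start at layer $r$ and work up to the measurements. Each layer costs one Cheeger constant.

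The constant unitary $U_0$ is chosen anew at every step. This is why no comparison between different layers, and no eigenvalue of $\rho$, enters the estimate.

Section \ref{sec:local} contains the local result and Section \ref{sec:step} the inductive step. Theorems \ref{thm:main} and \ref{thm:multi} are proved in Sections \ref{sec:one} and \ref{sec:multi}. Theorems \ref{thm:sharp} and \ref{thm:random} are proved in the appendices.

\subsection{Notation and Standard Facts}
\begin{itemize}
\item Constants $C,c>0$ depend only on $r$ and $d$ unless we say otherwise. $B_s(a)$ is a ball, and $B_s=B_s(0)$. Throughout, $L=\log(8/\delta)>1$.
\item For vectors, $|\cdot|$ is the norm. For operators, $\|\cdot\|$ is the Hilbert--Schmidt norm. The symbol $\otimes$ denotes the tensor product of Hilbert spaces, so $\|Y\otimes P\|=\|Y\|\|P\|$. A norm containing the real gradient $\nabla$ is summed in squares over the partial derivatives. We write $\partial,\bar\partial$ for the Wirtinger derivatives.
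\item We identify $(x,y)$ with $z=x-iy\in\C^d$. The Bargmann transform $\mathcal Bf$ is entire, and $V_\varphi f$ equals $\mathcal Bf(z)e^{-\pi|z|^2/2}$ up to a unimodular factor independent of $f$ \cite[Section 3.4]{Gro}. Put $F=(\mathcal Bf_j)_j$ and $G=(\mathcal Bg_j)_j$. These are entire maps into $\K$, and
\[
Q_\rho=|F|^2e^{-\pi|z|^2},\qquad d_B(\rho,\sigma)^2=\inf_{U_0\text{ unitary}}\int|G-U_0F|^2e^{-\pi|z|^2}.
\]
\item Let $A,\tilde A$ be Hilbert--Schmidt operators from a common Hilbert space into $\K$. Uhlmann's theorem and the Powers--St\o rmer inequality \cite{Uh,PS} give
\begin{equation}\label{eq:PS}
\inf_{U\text{ unitary}}\|\tilde A-UA\|^2\le\|(A^*A)^{1/2}-(\tilde A^*\tilde A)^{1/2}\|^2\le\|A^*A-\tilde A^*\tilde A\|_\tr .
\end{equation}
\item By the coarea formula, $h=h(w)$ is the largest constant with
\begin{equation}\label{eq:L1}
h\inf_{m\in\R}\int|u-m|\,w\le\int|\nabla u|\,w
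\end{equation}
for all bounded, locally Lipschitz real $u$. If $\bar u$ is the $w$-mean of $u$, Cheeger's inequality states that
\begin{equation}\label{eq:L2}
\int|u-\bar u|^2w\le4h^{-2}\int|\nabla u|^2w ;
\end{equation}
see \cite{Ch,Mi}. Summing over coordinates extends \eqref{eq:L2} to $u$ with values in a separable Hilbert space.
\end{itemize}

\section{A Local Stability Result}\label{sec:local}

In this section $d$ and both ranks are arbitrary, and $\|Q_\rho-Q_\sigma\|_{L^1}\le\delta\le2$. For $a\in\C^d$ we recenter $F$ by
\[
F_a(\zeta)=F(a+\zeta)e^{-\pi\bar a\cdot\zeta-\pi|a|^2/2},\qquad\text{so that}\qquad|F_a(\zeta)|^2=Q_\rho(a+\zeta)e^{\pi|\zeta|^2}.
\]
We define $G_a$ in the same way.

\begin{proposition}\label{prop:local}
Let $0<\ell\le1$. There are a translate $\Gamma$ of the lattice $(2d)^{-1/2}\ell\,\mathbb Z^{2d}$ and unitaries $U_a$, $a\in\Gamma$, such that the numbers
\[
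\varepsilon_a=\max_{b\in\Gamma,\ |b-a|\le6\ell}\ \sup_{B_{4\ell}}|G_a-U_bF_a|,\qquad m_a=\sup_{B_{10\ell}}|F_a|
\]
satisfy $\ell^{2d}\sum_a\varepsilon_a^2\le C\delta e^{C\ell\sqrt L}$ and $\ell^{2d}\sum_am_a^2\le C$.
\end{proposition}

Note that every point lies within $\ell/2$ of $\Gamma$.

\begin{proof}
\emph{Step 1 (Leaving the diagonal).} Put
\[
\kappa_a(\zeta,\zeta')=\langle F_a(\zeta),F_a(\zeta')\rangle-\langle G_a(\zeta),G_a(\zeta')\rangle .
\]
The hypothesis and the Cauchy--Schwarz inequality give
\[
\int|\kappa_a(\zeta,\zeta)|\,da\le\delta e^{\pi|\zeta|^2},\qquad\int|\kappa_a(\zeta,\zeta')|\,da\le2e^{\pi(|\zeta|^2+|\zeta'|^2)/2}.
\]
Write $\zeta=p+ise$ and $\zeta'=p-ise$ with $|e|=1$ and $s\ge0$. For measurable, compactly supported $\phi$ with $|\phi|\le1$, consider the entire function
\[
\Psi(\tau)=\exp\big(-\pi(p+\tau e)\cdot(\bar p+\tau\bar e)\big)\int\phi(a)\,\kappa_a(p+\tau e,p+\bar\tau e)\,da .
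\]
We have $|\Psi|\le\delta$ on $\R$, and $|\Psi(\tau)|\le2\exp(2\pi(\operatorname{Im}\tau)^2)$ everywhere. The three lines theorem on the strip $0\le\operatorname{Im}\tau\le s+\sqrt L$ gives
\[
|\Psi(is)|\le\delta\exp\big((2\pi+1)s\sqrt L+2\pi s^2\big).
\]
Taking the supremum over $\phi$, we obtain
\begin{equation}\label{eq:off}
\int|\kappa_a(\zeta,\zeta')|\,da\le\delta':=C\delta e^{C\ell\sqrt L}\qquad\text{for }|\zeta|,|\zeta'|\le40\sqrt d\,\ell .
\end{equation}

\emph{Step 2 (Choosing the unitaries).} Let $R=20\ell$. Let $A_a$ and $\tilde A_a$ be the operators whose columns, indexed by $\alpha\in\mathbb N_0^d$, are the Taylor coefficients of $F_a(R\,\cdot)$ and $G_a(R\,\cdot)$. By Parseval's identity, $\int\|A_a\|^2da=e^{\pi dR^2}\le C$.

The entries of $A_a^*A_a-\tilde A_a^*\tilde A_a$ are the Taylor coefficients of $\kappa_a(R\,\cdot,R\,\cdot)$. By \eqref{eq:off} and Cauchy's formula on polydiscs of radius $2R$, the $(\alpha,\beta)$ entry has $L^1(da)$ norm at most $2^{-|\alpha|-|\beta|}\delta'$. The trace norm of a matrix is at most the sum of the moduli of its entries. Hence the function
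\[
\Theta(a)=\|A_a\|^2+\|A_a^*A_a-\tilde A_a^*\tilde A_a\|_\tr/\delta'
\]
has integral at most $C$.

By averaging, $\ell^{2d}\sum_{a\in\Gamma}\Theta(a)\le C$ for some translate $\Gamma$. By \eqref{eq:PS} there are unitaries with $\ell^{2d}\sum_a\|\tilde A_a-U_aA_a\|^2\le C\delta'$. On $B_{10\ell}$, summing the Taylor series gives
\[
|F_a|\le C\|A_a\|,\qquad|G_a-U_aF_a|\le C\|\tilde A_a-U_aA_a\| .
\]
Finally, if $|b-a|\le6\ell$ and $|\zeta|<4\ell$, then $|(G_a-U_bF_a)(\zeta)|\le C|(G_b-U_bF_b)(\zeta+a-b)|$. Each $b$ occurs for boundedly many $a$, and the claim follows.
\end{proof}

\section{A Cheeger Inequality for Fields of Unitaries}\label{sec:step}

We first show that a unitary can be corrected on a subspace at a proportional cost.

\begin{lemma}\label{lem:correct}
Let $U_0,\tU$ be unitaries on $\K$, and let $P$ be an orthogonal projection of finite rank. There is a unitary $U_1$ with $U_1P=\tU P$ and $\|U_1-U_0\|\le2\|(\tU-U_0)P\|$.
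\end{lemma}

\begin{proof}
We may assume $U_0=I$. Let $\Pi=\tU P\tU^*$ and $E=\ran P+\ran\Pi$. The spaces $E_0=E\ominus\ran P$ and $E_1=E\ominus\ran\Pi$ have the same finite dimension. Put $R=\Pi|_{E_0}$ and $S=(I-\Pi)|_{E_0}$. Then
\[
\|R\|=\|(I-P)\tU P\|\le\|(\tU-I)P\| .
\]
Write $S=O|S|$ with $O:E_0\to E_1$ unitary. Since $0\le|S|\le I$,
\[
\|O-S\|^2=\tr\,(I-|S|)^2\le\tr\,(I-S^*S)=\|R\|^2 .
\]
Therefore $\|O-I|_{E_0}\|^2=\|O-S\|^2+\|R\|^2\le2\|R\|^2$. Let $U_1$ equal $\tU$ on $\ran P$, $O$ on $E_0$, and $I$ on $E^\perp$. Then $\|U_1-I\|^2\le3\|(\tU-I)P\|^2$.
\end{proof}

The next proposition is the inductive step. The field $Y$ in it is a Lipschitz substitute for $(\tU-U_0)P$. The Poincar\'e inequality is applied both to $Y$ and to $Y\otimes P$. The second application shows that the subspace is nearly constant whenever the required correction is not small.

\begin{proposition}\label{prop:step}
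Let $w$ be a weight with $h=h(w)>0$, and let $U_0$ be a unitary. Let $\tU(z)$ be a measurable field of unitaries and $P(z)$ a measurable field of orthogonal projections of rank $k$. Let $Y(z)$ be a field of Hilbert--Schmidt operators such that $Y$ and $Z=Y\otimes P$ are bounded and locally Lipschitz. Put
\[
X=\int\|(\tU-U_0)P-Y\|^2w+h^{-2}\int\big(\|\nabla Y\|^2+\|\nabla Z\|^2\big)w .
\]
Then there is a constant unitary $U_1$ with
\[
\int\|(\tU-U_1)P\|^2w+\int\big(\|U_1-U_0\|-2\|Y\|\big)_+^2\,w\le CkX,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $e=\|(\tU-U_0)P-Y\|$. A prime denotes the value of a field at a point $z'$. By \eqref{eq:L2}, the $w$-mean over $z'$ of
\begin{equation}\label{eq:zprime}
\int\big(\|Y-Y'\|^2+\|Z-Z'\|^2+e'^2\big)w
\end{equation}
is at most $8X$. Fix a point $z'$ at which \eqref{eq:zprime} is at most $8X$. Lemma \ref{lem:correct} gives a unitary $U_1$ with $U_1P'=\tU'P'$ and
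\[
\|U_1-U_0\|\le2\|Y'\|+2e'\le2\|Y\|+2\|Y-Y'\|+2e' .
\]
This bounds the second integral in the claim.

For the first integral we use the identity
\[
(\tU-U_1)P=(\tU-U_0)P-(\tU'-U_0)P'-(U_1-U_0)(P-P').
\]
Since $\|P-P'\|_\op\le\min\{1,\|P-P'\|\}$, it implies
\[
\|(\tU-U_1)P\|\le e+3e'+\|Y-Y'\|+2\|Y'\|\,\|P-P'\| .
\]
Moreover $Y'\otimes(P-P')=Z-Z'-(Y-Y')\otimes P$, so that
\[
\|Y'\|\,\|P-P'\|\le\|Z-Z'\|+\sqrt k\,\|Y-Y'\| .
\]
It remains to square, integrate, and use the choice of $z'$.
\end{proof}

\section{Mixed States in One Variable}\label{sec:one}

In this section $d=1$ and $\rank\rho\ge r$.

\subsection{The Layers and the Osculating Flag}\label{sec:flag}
Put $\Lambda_0=1$ and $\Lambda_k=F\wedge F'\wedge\dots\wedge F^{(k-1)}$. The coordinates of $\Lambda_k$ are the Wronskians of $k$ components of $F$. Hence $\Lambda_k\not\equiv0$ exactly when $k\le\rank\rho$.

For such $k$, let $P_k(z)$ be the orthogonal projection onto the span of $F(z),\ldots,F^{(k-1)}(z)$, wherever $\Lambda_k(z)\neq0$. It is a smooth function of the line $\C\Lambda_k(z)$. Dividing $\Lambda_k$ by a power of $z-z_0$ therefore extends $P_k$ smoothly, with rank $k$, across each zero $z_0$. Put $P_0=0$ and
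\[
\psi_k=(I-P_{k-1})F^{(k-1)}.
\]
The vectors $\psi_k$ are orthogonal, and $|\Lambda_k|=|\psi_1|\cdots|\psi_k|$. If $\rank\rho=r$, then $\psi_{r+1}=0$, and we put $P_{r+1}=P_r$. The following Frenet formulas are classical \cite{Gri}.

\begin{lemma}\label{lem:frenet}
For $k\le\rank\rho$ we have, outside a discrete set,
\[
\partial P_k=\frac{\psi_{k+1}\psi_k^*}{|\psi_k|^2},\qquad\psi_{k+1}=\partial\psi_k-(\partial\log|\psi_k|^2)\psi_k,\qquad\partial\bar\partial\log|\Lambda_k|^2=\frac{|\psi_{k+1}|^2}{|\psi_k|^2}\le\frac{|\Lambda_k'|^2}{|\Lambda_k|^2}.
\]
\end{lemma}

\begin{proof}
Differentiate $P_kF^{(j)}=F^{(j)}$ for $j<k$. This gives
\[
(\bar\partial P_k)P_k=0,\qquad(\partial P_k)F^{(j)}=(I-P_k)F^{(j+1)}.
\]
The adjoint of the first relation is $P_k\partial P_k=0$. Since $P_k^2=P_k$, it follows that $\partial P_k=(\partial P_k)P_k$. The second relation now gives the first formula.

Differentiating the definition of $\psi_k$ then shows that $\partial\psi_k=\psi_{k+1}+b\psi_k$ for a scalar $b$, and that $\bar\partial\psi_k\perp\psi_k$. So $\partial|\psi_k|^2=b|\psi_k|^2$, which is the second formula.

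Finally, $|\Lambda_k|^2\,\partial\bar\partial\log|\Lambda_k|^2$ is the squared length of the component of $\Lambda_k'=\Lambda_{k-1}\wedge F^{(k)}$ orthogonal to $\Lambda_k$. That component is $\Lambda_{k-1}\wedge\psi_{k+1}$.
\end{proof}

By the third formula, the smooth functions
\[
w_k=|\psi_k|^2e^{-\pi|z|^2}
\]
solve \eqref{eq:toda}, so they are the layers.

Multiplying $F$ by a zero-free scalar entire function preserves $P_k$ and multiplies $\psi_k$ by the same function. Hence the layers may be computed from any $F_a$:
\begin{equation}\label{eq:cov}
w_k(a+\zeta)=|\psi_k[F_a](\zeta)|^2e^{-\pi|\zeta|^2}.
\end{equation}
In particular $w_k(a)\le|F_a^{(k-1)}(0)|^2\le C_k\int_{B_1(a)}Q_\rho$. Thus $w_k$ is bounded and integrable.

The first formula of Lemma \ref{lem:frenet} and its adjoint give, for every bounded operator $T$ and $k\le r$,
\begin{equation}\label{eq:rotate}
\sqrt{w_k}\,\big(\|T\nabla P_k\|+\|TP_k\|\,\|\nabla P_k\|\big)\le C\sqrt{w_{k+1}}\,\|TP_{k+1}\| .
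\end{equation}

\subsection{Bounding the Logarithmic Derivatives}
Proposition \ref{prop:local} controls differences of local unitaries when they are applied to $F$. We need to control them on the range of $P_k$. Passing from one to the other involves logarithmic derivatives of the $\Lambda_j$, which can be unbounded. A similar obstacle is met in \cite[Section 5.2]{GR}, where Jensen's formula is used to count zeros. Here it suffices to find one good annulus in each disc.

\begin{lemma}\label{lem:annulus}
Let $\Phi:B_{10}\to\K$ be holomorphic with $|\Phi|\le1$. Form $\Lambda_k,P_k,\psi_k$ from $\Phi$, and assume $\Lambda_r\not\equiv0$. Let $0<\delta\le2$ and $\eta=cL^{-2}$, with $c=c(r)$ small enough. Then there is $t\in[1,2]$ such that for each $k\le r$ at least one of the following holds.
\begin{enumerate}
\item[(i)] On the annulus $t\le|\zeta|\le t+\eta$, every bounded operator $T$ satisfies
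\[
|\psi_k|\,\|TP_k\|\le C\eta^{1-k}\sup_{B_4}|T\Phi| .
\]
\item[(ii)] $\int_{B_3}|\psi_k|^2\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (Potentials).} Choose $C_0$ with $|\Lambda_j|\le C_0$ on $B_9$ for $j\le r$. The functions $u_j=\log(|\Lambda_j|/C_0)\le0$ are subharmonic on $B_9$. Let $\mu_j$ be the Riesz measure of $u_j$, and put $n_j=1-\sup_{B_3}u_j\ge1$. We claim that
\begin{equation}\label{eq:riesz}
\mu_j(B_5)\le Cn_j,\qquad\Big|\nabla\Big(u_j-\int_{B_5}\log|\cdot-\xi|\,d\mu_j(\xi)\Big)\Big|\le Cn_j\quad\text{on }B_4 .
\end{equation}
By the Riesz decomposition, $-u_j$ is the Green potential of $\mu_j$ in $B_9$ plus a nonnegative harmonic function. At some point of $B_3$ this sum is at most $n_j$. The Green function is bounded below on $B_3\times B_5$, which gives the first bound.

After removing the Green potential of $\mu_j|_{B_5}$, we are left with a nonnegative harmonic function on $B_5$. By Harnack's inequality its gradient is at most $Cn_j$ on $B_4$. On $B_4\times B_5$ the Green function differs from $-\log|\zeta-\xi|$ by a function with bounded gradient. This proves \eqref{eq:riesz}.

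Call an index $j$ \emph{good} if $n_j\le r(r+1)L$.

\emph{Step 2 (The annulus).} Let $\mu$ be the sum of $\mu_j|_{B_5}$ over the good $j$. Its mass is at most $CL$. By averaging, there is $t\in[1,2]$ with
\[
\int\big|t-|\xi|\big|^{-1/2}d\mu(\xi)\le CL .
\]
Let $j$ be good, $|\zeta|=t$ and $|\zeta'-\zeta|\le8\eta$. Then $u_j(\zeta)$ is finite. By \eqref{eq:riesz} and $\log(1+x)\le\sqrt x$,
\[
u_j(\zeta')-u_j(\zeta)\le CL\sqrt\eta+CL\eta\le\log2
\]
if $c$ is small. So $|\Lambda_j|\le2|\Lambda_j(\zeta)|$ on $B_{8\eta}(\zeta)$. Cauchy's estimate gives $|\Lambda_j'|\le|\Lambda_j(\zeta)|/(2\eta)$ on $B_{4\eta}(\zeta)$. Hence $|\Lambda_j|\ge|\Lambda_j(\zeta)|/2$ within distance $\eta$ of $\zeta$. Using Cauchy's estimates again, we get on the annulus
\begin{equation}\label{eq:logder}
|\Lambda_j^{(m)}|\le C\eta^{-m}|\Lambda_j|\qquad(m\le r,\ j\text{ good}).
\end{equation}

\emph{Step 3 (All $j<k$ are good).} We have $\partial^m|\Lambda_j|^2=\langle\Lambda_j^{(m)},\Lambda_j\rangle$ and $|\psi_j|=|\Lambda_j|/|\Lambda_{j-1}|$. So \eqref{eq:logder} and Lemma \ref{lem:frenet} give, on the annulus and for $j<k$,
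\[
|\partial^m\log|\psi_j|^2|\le C\eta^{-m}\quad(1\le m\le r),\qquad|\psi_{j+1}|\le C\eta^{-1}|\psi_j| .
\]
Iterate the second formula of Lemma \ref{lem:frenet}, starting from $\psi_1=\Phi$. For $j\le k$ this yields $\psi_j=\sum_{i<j}c_{ji}\Phi^{(i)}$ with scalars $|c_{ji}|\le C\eta^{i+1-j}$. Consequently $|T\psi_j|\le C\eta^{1-j}\sup_{B_4}|T\Phi|$. Now (i) follows from
\[
|\psi_k|\,\|TP_k\|\le\sum_{j\le k}\frac{|\psi_k|}{|\psi_j|}\,|T\psi_j| .
\]

\emph{Step 4 (Some $j<k$ is not good).} Then $n=\max_{j<k}n_j>r(r+1)L$. For a maximizing $j$ we have $|\psi_1|\cdots|\psi_j|\le Ce^{-n}$ on $B_3$. Hence $\min_{i<k}|\psi_i|^2\le Ce^{-2n/r}$ at every point of $B_3$.

By Lemma \ref{lem:frenet} and \eqref{eq:riesz}, for $i<k$,
\[
\int_{B_3}\frac{|\psi_{i+1}|^2}{|\psi_i|^2}\le C\mu_i(B_3)\le Cn .
\]
So all these ratios are at most $ne^L$, outside a set of measure at most $Ce^{-L}$. Outside that set,
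\[
|\psi_k|^2\le C(ne^L)^re^{-2n/r}\le Ce^{rL-n/r}\le Ce^{-L}.
\]
On the exceptional set, $|\psi_k|\le|\Phi^{(k-1)}|\le C$. Since $e^{-L}=\delta/8$, we obtain (ii).
\end{proof}

\subsection{Assembling the Estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $h_1,\ldots,h_r>0$.

\emph{Step 1 (Gluing).} Apply Proposition \ref{prop:local} with $\ell=L^{-1/2}$, so that
\begin{equation}\label{eq:sum}
\ell^2\sum_a(\varepsilon_a^2+\delta m_a^2)\le C\delta .
\end{equation}
For each $a\in\Gamma$, apply Lemma \ref{lem:annulus} to $\Phi_a(\zeta)=F_a(\ell\zeta)/m_a$. We obtain annuli
\[
\mathcal A_a=\{t_a\ell\le|z-a|\le(t_a+\eta)\ell\}\subset B_{3\ell}(a).
\]
Put $K=(\eta\ell)^{-1}=CL^{5/2}$. Choose smooth functions $0\le\beta_a\le1$ with $|\nabla\beta_a|\le2K$, equal to $1$ on the disc enclosed by $\mathcal A_a$ and to $0$ beyond $\mathcal A_a$. Enumerate $\Gamma$, and set
\[
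\chi_a=\beta_a\prod_{b\text{ before }a}(1-\beta_b),\qquad U(z)=\sum_a\chi_a(z)U_a .
\]
The discs $B_\ell(a)$ cover the plane, so $\sum\chi_a=1$. Let $\tU(z)=U_b$, where $b$ is the first index with $\chi_b(z)>0$. On $B_\ell(a)$ we have $|G-UF|e^{-\pi|z|^2/2}\le\varepsilon_a$, and therefore
\begin{equation}\label{eq:GUF}
\int|G-UF|^2e^{-\pi|z|^2}\le C\delta .
\end{equation}

\emph{Step 2 (The energy of $U$).} Outside the annuli, $U$ is locally constant and equals $\tU$. Let $z\in\mathcal A_a$, and let $T$ be one of
\[
U(z)-\tU(z),\qquad K^{-1}\partial_xU(z),\qquad K^{-1}\partial_yU(z).
\]
Then $T$ is a combination, with bounded coefficients, of the boundedly many operators $U_b-U_a$ with $|b-a|\le6\ell$. Hence $\|T\|_\op\le C$ and $\sup_{B_4}|T\Phi_a|\le C\varepsilon_a/m_a$.

By \eqref{eq:cov} and scaling,
\[
P_k(a+\ell\zeta)=P_k[\Phi_a](\zeta),\qquad w_k(a+\ell\zeta)\le m_a^2\,\ell^{2-2k}\,|\psi_k[\Phi_a](\zeta)|^2 .
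\]
So $\int_{\mathcal A_a}\|TP_k\|^2w_k$ is at most $CK^{2k-2}\ell^2\varepsilon_a^2$ in case (i) of Lemma \ref{lem:annulus}. In case (ii) it is at most $CK^{2k-2}\ell^2\delta m_a^2$. Summing over $a$ with \eqref{eq:sum} gives, for $k\le r$,
\begin{equation}\label{eq:energy}
\int\big(\|(\nabla U)P_k\|^2+\|(U-\tU)P_k\|^2\big)w_k\le\mathcal E:=C\delta L^{5r}.
\end{equation}

\emph{Step 3 (Induction over the layers).} For $k\le r+1$ put
\[
\mathcal D_k=\inf_{U_0\text{ unitary}}\int\|(U-U_0)P_k\|^2w_k .
\]
Since $\|U\|_\op\le1$, we have $\mathcal D_{r+1}\le4(r+1)\|w_{r+1}\|_{L^1}$.

Let $k\le r$, let $U_0$ be any unitary, and put $Y=(U-U_0)P_k$ and $Z=Y\otimes P_k$. The product rule and \eqref{eq:rotate} give
\[
\big(\|\nabla Y\|^2+\|\nabla Z\|^2\big)w_k\le C\|(\nabla U)P_k\|^2w_k+C\|(U-U_0)P_{k+1}\|^2w_{k+1}.
\]
Also $(\tU-U_0)P_k-Y=(\tU-U)P_k$. Apply Proposition \ref{prop:step} with $w=w_k$ and $P=P_k$, use \eqref{eq:energy}, and take the infimum over $U_0$. The result is
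\[
\mathcal D_k\le C(1+h_k^{-2})(\mathcal D_{k+1}+\mathcal E).
\]
Iterating from $k=r$ down to $k=1$, we obtain
\[
\mathcal D_1\le C\prod_{k=1}^r(1+h_k^{-2})\cdot\big(\mathcal E+\|w_{r+1}\|_{L^1}\big).
\]
Finally $\|(U-U_0)P_1\|^2w_1=|UF-U_0F|^2e^{-\pi|z|^2}$. Together with \eqref{eq:GUF}, this gives $d_B(\rho,\sigma)^2\le2\mathcal D_1+C\delta$.
\end{proof}

\section{Mixed States in Several Variables}\label{sec:multi}

We now replace the osculating flag by the spectral projections of the matrix \eqref{eq:M}. These are singular where two eigenvalues meet. At such points, however, the next weight already gives the bound we need, so we can cut them out.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Assume that all $h(v_k)>0$. The map $F$ takes values in $\C^r\subset\K$. By analyticity its values on any ball span $\C^r$, so $v_r>0$ everywhere. Put $s_j=\sqrt{v_j}$ and $s_{r+1}=0$. Fix a measurable orthonormal eigenbasis $e_1,\ldots,e_r$ of $M$, and let $P_k$ project onto the span of $e_1,\ldots,e_k$. Define
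\[
[T]_k=\sum_{j=k}^rs_j\|TP_j\|,\qquad[T]_{r+1}=0 .
\]
Then $[T]_1^2$ is comparable to
\[
\tr\,(TMT^*)=\ell^{-2d}\int\omega\Big(\frac{\xi-z}\ell\Big)^2|TF(\xi)|^2e^{-\pi|\xi|^2}d\xi .
\]

\emph{Step 1 (Rotation of the flag).} With $t=1/(1-|\zeta|^2)$ we have $|\nabla\omega|\le2t^2e^{-t}$. Treating $t\le L$ and $t>L$ separately gives $|\nabla\omega|\le CL^2(\omega+\delta1_{B_1})$.

Write $M=A^*A$, where $A(z)$ maps $e\in\C^r$ to the $L^2$ function $\ell^{-d}\omega((\xi-z)/\ell)\langle e,F(\xi)\rangle\exp(-\pi|\xi|^2/2)$. Put
\[
K=L^2/\ell,\qquad b(z)^2=\delta^2\ell^{-2d}\int_{B_\ell(z)}Q_\rho .
\]
Then $\int b^2\le C\delta$, and $|(\nabla A)e|\le CK(|Ae|+b)$ for unit vectors $e$. Therefore, for any choice of unit eigenvectors,
\[
|\langle(\nabla M)e_i,e_j\rangle|\le CK\big(s_is_j+b(s_i+s_j)\big).
\]
By first-order perturbation theory, the locally Lipschitz functions $s_j$ satisfy $|\nabla s_j|\le CK(s_j+b)$ almost everywhere.

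Let $\vartheta$ be a smooth cutoff, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\theta_k=\vartheta(s_{k+1}/s_k)$. Then $s_k|\nabla\theta_k|\le CK(s_{k+1}+b)$.

Near the support of $\theta_k$ the projection $P_k$ is smooth. The only nonzero entries of $\nabla P_k$ in the eigenbasis are $\langle(\nabla M)e_i,e_j\rangle/(v_i-v_j)$ for $i\le k<j$, and their conjugates. On that support they are at most $CK(s_j+b)/s_k$. Thus, for $\|T\|_\op\le2$ and on the support of $\theta_k$,
\begin{equation}\label{eq:rot2}
s_k\|T\nabla P_k\|+s_k\|TP_k\|\big(\|\nabla P_k\|+|\nabla\theta_k|\big)\le CK\big([T]_{k+1}+b\big).
\end{equation}
By the definition of $\theta_k$, we also have everywhere
\begin{equation}\label{eq:cut}
(1-\theta_k)s_k\|TP_k\|\le4[T]_{k+1}.
\end{equation}

\emph{Step 2 (Gluing).} Take $\Gamma$ and $U_a$ from Proposition \ref{prop:local}, and put $\delta'=\delta e^{C\ell\sqrt L}$. Let $(\chi_a)$ be a smooth partition of unity subordinate to the balls $B_\ell(a)$, with $|\nabla\chi_a|\le C/\ell$. Define $U$ and $\tU$ from it as in Section \ref{sec:one}. On $B_\ell(a)$ we have $[U-\tU]_1+\ell[\nabla U]_1\le C\varepsilon_a$. Hence
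\begin{equation}\label{eq:energy2}
\int\big([U-\tU]_1^2+[\nabla U]_1^2\big)\le CK^2\delta' .
\end{equation}

\emph{Step 3 (Induction).} Put $\mathcal D_k=\inf_{U_0}\int[U-U_0]_k^2$, so that $\mathcal D_{r+1}=0$. Given a unitary $U_0$, apply Proposition \ref{prop:step} with $w=v_k$, $P=P_k$ and $Y=\theta_k(U-U_0)P_k$. By \eqref{eq:rot2}--\eqref{eq:energy2},
\[
X\le C\big(1+h(v_k)^{-2}\big)K^2\Big(\int[U-U_0]_{k+1}^2+\delta'\Big).
\]
The resulting unitary $U_1$ satisfies
\[
[U-U_1]_k\le[U-\tU]_1+s_k\|(\tU-U_1)P_k\|+[U-U_0]_{k+1}+rs_{k+1}\|U_1-U_0\| .
\]
Since $s_{k+1}\|Y\|\le[U-U_0]_{k+1}$ and $s_{k+1}\le s_k$,
\[
s_{k+1}\|U_1-U_0\|\le2[U-U_0]_{k+1}+s_k\big(\|U_1-U_0\|-2\|Y\|\big)_+ .
\]
The two bounds of Proposition \ref{prop:step} now give
\[
\mathcal D_k\le C\big(1+h(v_k)^{-2}\big)K^2(\mathcal D_{k+1}+\delta').
\]

To finish, write $G(\xi)-U_0F(\xi)=(G(\xi)-U(z)F(\xi))+(U(z)-U_0)F(\xi)$. Square, multiply by $\ell^{-2d}\omega((\xi-z)/\ell)^2e^{-\pi|\xi|^2}$, and integrate in $\xi$ and $z$. This gives $d_B(\rho,\sigma)^2\le C(\delta'+\mathcal D_1)$, and iterating the recursion proves the theorem.
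\end{proof}

\appendix

\section{Sharpness of the Estimate}

We prove Theorem \ref{thm:sharp}. For $R\ge1$ let $\varphi_R(t)=R^{-1/2}\varphi(t/R)$. Its spectrogram $q_R$ is the probability density proportional to $e^{-\alpha x^2-\beta y^2}$, where
\[
\alpha=\frac{2\pi}{1+R^2},\qquad\beta=\frac{2\pi R^2}{1+R^2}.
\]
We use the following consequence of the Bakry--Ledoux isoperimetric inequality \cite{BL}: if $-\operatorname{Hess}\log w\ge\kappa I$ with $\kappa>0$, then $h(w)\ge c\sqrt\kappa$.

\begin{proof}[Proof of (a)]
Let $f$ be a unit eigenvector of $\rho$ with eigenvalue $\lambda>0$. Let $g_a$ be the normalized component of $\varphi(\cdot-a)$ orthogonal to $f$. Then $\int|V_\varphi f||V_\varphi g_a|\to0$ as $a\to\infty$.

For small $t>0$, obtain $\sigma$ from $\rho$ by replacing $f$ with $f\cos t+g_a\sin t$. Then $\|\rho-\sigma\|_\tr=2\lambda\sin t$, and for $a$ large,
\[
\|Q_\rho-Q_\sigma\|_{L^1}\le2\lambda\sin^2t+2\lambda\int|V_\varphi f||V_\varphi g_a|\le3\lambda\sin^2t .
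\]
Thus $d_B(\rho,\sigma)^2\ge\frac\lambda3\|Q_\rho-Q_\sigma\|_{L^1}$. Now let $t\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
For $0\le j\le2r$ put $g_j(t)=e^{2\pi ijt/R}\varphi_R(t)$ and $p_j=2^{1-2r}\binom{2r}j$. Let
\[
\rho_R=\sum_{j\text{ odd}}p_jg_jg_j^*,\qquad\sigma_R=\sum_{j\text{ even}}p_jg_jg_j^* .
\]
These are states of ranks $r$ and $r+1$. A unitary dilation carries them to $\rho_1$ and $\sigma_1$. So their distance is positive and independent of $R$.

The spectrogram of $g_j$ is $q_R(x,y-j/R)$. Hence $Q_{\sigma_R}-Q_{\rho_R}$ is $2^{1-2r}$ times a difference of $q_R$ of order $2r$ and step $1/R$. Its $L^1$ norm is at most $R^{-2r}\|\partial_y^{2r}q_R\|_{L^1}\le CR^{-2r}$.

Comparing moduli shows that $\mathcal Bg_j=c_je^{i\beta jz/R}\mathcal Bg_0$ with constants $c_j\ne0$. Computing the Wronskians gives $|\Lambda_k|^2=|\mathcal Bg_0|^{2k}E_k(y)$. Here $E_k$ is a positive combination of exponentials $e^{2\beta sy/R}$ with $0\le s\le r^2$. The function $(\log E_k)''$ is the variance of a random variable bounded by $C/R$, so it is $O(R^{-2})$.

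Since $w_k=q_RE_k/E_{k-1}$, we obtain for large $R$
\[
-\operatorname{Hess}\log w_k=\operatorname{diag}\big(2\alpha,\ 2\beta+O(R^{-2})\big)\ge2\alpha I .
\]
Therefore $h_k(\rho_R)\ge c/R$.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $R$ with $\alpha<\pi\gamma$. Constants may now depend on $R$. Put $\varphi_\pm=\varphi(\cdot\mp a)$, $g=\varphi_++i\varphi_-$ and $\varepsilon=e^{-\alpha a^2}$. Since $\|g\|_2^2=2$, the operators
\[
\rho_a=\frac{\varphi_R\varphi_R^*+\varepsilon\varphi_+\varphi_+^*+\varepsilon\varphi_-\varphi_-^*}{1+2\varepsilon},\qquad\sigma_a=\frac{\varphi_R\varphi_R^*+\varepsilon gg^*}{1+2\varepsilon}
\]
are states. We have $\|\rho_a-\sigma_a\|_\tr\ge c\varepsilon$, whereas
\[
\|Q_{\rho_a}-Q_{\sigma_a}\|_{L^1}\le2\int|V_\varphi\varphi_+||V_\varphi\varphi_-|=2e^{-\pi a^2}.
\]
So the ratio in (c) tends to infinity.

It remains to bound the Cheeger constant. Let $q_\pm=|V_\varphi\varphi_\pm|^2$. Given $u$, let $m_0$ and $m_\pm$ be its medians for $q_R$ and $q_\pm$. Applying \eqref{eq:L1} to each of the three Gaussians gives
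\[
\int|u-m_0|q_R+\varepsilon\sum_\pm\int|u-m_\pm|q_\pm\le C\int|\nabla u|Q_{\rho_a}.
\]
On the square $[a-1,a]\times[0,1]$, both $q_R$ and $\varepsilon q_+$ are at least $c\varepsilon$. Hence $\varepsilon|m_+-m_0|\le C\int|\nabla u|Q_{\rho_a}$, and the same holds for $m_-$ by symmetry. Thus $\int|u-m_0|Q_{\rho_a}\le C\int|\nabla u|Q_{\rho_a}$, with $C$ independent of $a$.
\end{proof}

\section{Cheeger Constants after a Random Perturbation}

We prove Theorem \ref{thm:random}. Write $X\preceq Y$ if $X\le(N/(\varepsilon\tau))^CY$, and $X\approx Y$ if both $X\preceq Y$ and $Y\preceq X$. If $w\approx\lambda w'$ for some constant $\lambda>0$, then $h(w)\approx h(w')$. The perturbation is a rescaling of the $SU(2)$-invariant Gaussian polynomial, whose use for condition numbers is familiar from \cite{SS}.

\emph{Step 1 (Factoring the layers).} Let $\Pi$ be the $n$-th symmetric power representation of $SL_2(\C)$, with orthonormal weight basis $\mathbf e_0,\ldots,\mathbf e_n$. It is unitary on $SU(2)$. The matrix $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ of the Lie algebra acts by
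\[
J\mathbf e_m=\sqrt{(m+1)(n-m)}\,\mathbf e_{m+1}.
\]
Put $u=\sqrt{\pi/n}\,z$. Since $\mathcal BH_m=(\pi^m/m!)^{1/2}z^m$, we have $\gamma_m\mathcal BH_m=\binom nm^{1/2}u^m$. Hence, up to normalization, the curve of $\tilde\rho$ is
\[
F=Ae^{uJ}\mathbf e_0,\qquad A=A_0+\varepsilon(\xi_{jm})\in\C^{r\times(n+1)}.
\]
Here $\|A_0\|\le2$, because $\gamma_m^2\ge\frac12$ for $m\le N$.

Let $g_u=(1+|u|^2)^{-1/2}\left(\begin{smallmatrix}1&-\bar u\\u&1\end{smallmatrix}\right)\in SU(2)$. Then $e^{uJ}=\Pi(g_u)T_u$, where $T_u$ is upper triangular with diagonal entries $(1+|u|^2)^{(n-2m)/2}$. The derivative $F^{(m)}$ is a constant multiple of $A\Pi(g_u)T_u\mathbf e_m$. For $g\in SU(2)$ put
\[
X_j(g)=A\Pi(g)\mathbf e_{j-1},\qquad p_k=|X_1\wedge\dots\wedge X_k|,\qquad p_0=1 .
\]
It follows that, up to a constant factor,
\begin{equation}\label{eq:factor}
w_k=\bar w_k\,\frac{p_k(g_u)^2}{p_{k-1}(g_u)^2},\qquad\bar w_k=(1+|u|^2)^{n-2k+2}e^{-n|u|^2}.
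\end{equation}

The function $-\log\bar w_k$ is convex and nondecreasing in $t=|u|^2$, so $\bar w_k$ is log-concave. The quotient of $\bar w_k$ by $(1+t)e^{-t}$ is nonincreasing in $t$. So the $\bar w_k$-mean of $|z|^2$ is at most $Cn$. By \cite{KLS}, a log-concave probability density with second moment $s^2$ has Cheeger constant at least $c/s$. Thus $h(\bar w_k)\ge c/N$.

\emph{Step 2 (The layers $k<r$).} Put
\[
S=\det(X_1,\ldots,X_r),\qquad S^\flat=\det(X_1,\ldots,X_{r-1},X_{r+1}),\qquad q=(|S|^2+|S^\flat|^2)^{1/2}.
\]
The functions $p_k$, $|S|=p_r$ and $q$ descend to the sphere $\mathbb S^2=SU(2)/U(1)$, on which $u$ is a stereographic coordinate.

For fixed $g$, the $X_j$ are independent shifted complex Gaussian vectors with covariance $\varepsilon^2I$. The number $q$ is a product of $r$ factors. The first $r-1$ are the distances of $X_j$ from the span of its predecessors, for $j<r$. The last is the length of the pair of components of $X_r$ and $X_{r+1}$ normal to $X_1,\ldots,X_{r-1}$.

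Conditionally on the earlier vectors, each factor is the length of a shifted Gaussian in at least four real dimensions. Hence $\mathbb E\,q^{-3}\le C\varepsilon^{-3r}$. The same argument with two real dimensions gives $\mathbb E|S|^{-1}\le C\varepsilon^{-r}$. By Markov's inequality, with probability at least $1-\tau$,
\begin{equation}\label{eq:event}
\|A\|\preceq1,\qquad\int_{\mathbb S^2}q^{-3}\preceq1,\qquad|S|\succeq1\text{ at }u=\infty .
\end{equation}

Assume \eqref{eq:event}. Then $S\not\equiv0$, so $\tilde\rho$ has rank $r$. The generators of $\Pi$ have norm at most $Cn$. So the $X_j$ and their first two derivatives are $\preceq1$.

In particular, $q$ and its Lipschitz constant are bounded by some $\lambda\preceq1$. With $q_0=\min q$, integration over a cap of radius $q_0/\lambda$ gives $\int q^{-3}\ge c/(q_0\lambda^2)$; if $q_0=0$, the integral diverges. Hence $q\succeq1$ everywhere. For $k<r$ we have $q\preceq p_k\preceq1$, so $p_k\approx1$. By \eqref{eq:factor}, $h_k\succeq1$ for $k<r$.

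\emph{Step 3 (The zeros of the last layer).} Fix $g$, and use $\zeta\mapsto g\exp\left(\begin{smallmatrix}0&-\bar\zeta\\\zeta&0\end{smallmatrix}\right)$ as a normal coordinate on $\mathbb S^2$. The matrix in the exponent acts as $\zeta J-\bar\zeta J^*$. So in this coordinate the differential of $S$ at $0$ is multiplication by $\sqrt{r(n-r+1)}\,S^\flat(g)$. Its modulus is $\succeq1$ wherever $|S|\le q/2$, and the second derivatives of $S$ are $\preceq1$.

The inverse function theorem now gives two facts. The zeros of $|S|$ have mutual distances $\succeq1$. Moreover $|S|\approx\min\{1,\text{distance to the zero set}\}$.

By the last condition in \eqref{eq:event}, the zero set $\mathcal Z$ lies in $|z|\preceq1$. Hence both facts also hold for the Euclidean distance in the $z$-plane. Note also that $|\nabla\log\bar w_r|\le2\pi|z|$. We can therefore choose $\eta\le1$ with $\eta\succeq1$ such that the discs $B_{2\eta}(\zeta)$, $\zeta\in\mathcal Z$, are disjoint and $\bar w_r$ varies by a factor of at most $2$ on each. Up to a constant factor,
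\[
w_r\approx w:=\bar w_r\min\{1,\dist(z,\mathcal Z)/\eta\}^2 .
\]

\emph{Step 4 (The zeros do not disconnect).} Let $\phi$ be bounded and locally Lipschitz. For $\zeta\in\mathcal Z$, let $\mathcal R_\zeta=B_{2\eta}(\zeta)\setminus B_\eta(\zeta)$. Redefine $\phi$ in $B_\eta(\zeta)$ as follows: subtract its mean over $\mathcal R_\zeta$, reflect across the inner circle, cut off, and add the mean back. By the Poincar\'e inequality on a ring, the new function $\tilde\phi$ satisfies
\[
\int_{B_\eta(\zeta)}|\nabla\tilde\phi|\le C\int_{\mathcal R_\zeta}|\nabla\phi| .
\]
Let $\Omega$ be the complement of the discs $B_\eta(\zeta)$. Applying \eqref{eq:L1} to $\tilde\phi$ and $\bar w_r$, we find $m\in\R$ with
\[
\int_\Omega|\phi-m|\,w\le CN\int|\nabla\phi|\,w .
\]
Integration outwards along the rays from $\zeta$ gives
\[
\int_{B_\eta(\zeta)}|\phi-m|\,w\le C\int_{\mathcal R_\zeta}|\phi-m|\,w+C\eta\int_{B_{2\eta}(\zeta)}|\nabla\phi|\,w .
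\]
Summing over $\zeta$ shows that $h(w)\ge c/N$. Hence $h_r\succeq1$, which completes the proof. \qed

\end{document}
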